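# When a Risk Constraint Creates Heavy Tails in Decentralized Stochastic Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a risk constraint makes extreme states rarer in linear-quadratic-Gaussian control with one local controller, one remote controller and a lossy uplink. We work in steady state, allow nonlinear policies, and bound the weighted central moment of order $q\ge2$ of the state. The case $q=2$ is the variance constraint of Jia and Ni. Suppose that the local controller can stabilize the plant alone and that the observation matrix has full column rank. Let the Lagrange multiplier be any positive number if $q>2$, and sufficiently large if $q=2$. Then a dichotomy holds. If the range of the local input matrix contains that of the remote one, or is invariant under the system matrix, the optimal state is sub-Gaussian for all positive definite weights. For every other plant and every loss probability in $(0,1)$, there are weights for which the unconstrained optimum is sub-Gaussian, while the constrained optimum has its tail index in any prescribed open subinterval of $(q,\infty)$. Apart from borderline cases, we also find the index exactly for $q=2$, and for $q>2$ when the local input range has codimension one. Two examples with identity weights illustrate the results.

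## 1 Introduction

A risk constraint is added to a control problem because a small expected cost does not exclude rare, large excursions of the state. In networked control systems, such excursions are typically caused by long runs of lost packets. It is therefore natural to check whether the constraint really suppresses them.

Tsiamis et al. (2021) constrain a predictive variance in the centralized linear-quadratic (LQ) problem and show that the optimal loop is internally stable for every Lagrange multiplier. The risk-neutral problem with a local controller, a remote controller and an unreliable uplink is solved by Liang and Xu (2018), Asghari et al. (2019) and Ouyang et al. (2018). The last of these finds the exact loss threshold for finite cost. Jia and Ni (2023) constrain the weighted variance of the state in a partially observed version of this model. They derive the optimal controllers for each multiplier and characterize mean-square boundedness. The guarantees available for the remote-local model thus concern second moments.

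Mean-square stable loops can have power-law tails (Smith and Bamieh, 2021). For Kalman filtering with packet losses, such tails are computed by Mo and Sinopoli (2012) and Pezzutto et al. (2019), where they are inherited from an unstable plant. Chertkov (2023) optimizes moments of order $q$ over linear gains under multiplicative noise. In the examples solved there, a larger state penalty gives a thinner tail. It is also known that a discounted LQ regulator may fail to stabilize (Postoyan et al., 2017; de Brusse et al., 2025), and that cheap control is governed by the zeros of the plant (Kwakernaak and Sivan, 1972). These two facts underlie the mechanism found below. In finance, Basak and Shapiro (2001) show that a value-at-risk limit can enlarge extreme losses.

This paper asks: *for which plants does the risk constraint give light tails, and how heavy can it make the tails otherwise?* We study the steady state under Gaussian noise. We assume that the local controller can stabilize the plant alone, so a Gaussian state is attainable and any heavy tail is produced by the optimization. The contributions are as follows.

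1. For a constraint on the central moment of any order $q\ge2$, we characterize the plants whose optimal state is sub-Gaussian for all positive definite weights (Theorem 3). The condition is geometric and involves neither $q$ nor the loss probability. The result covers every positive multiplier if $q>2$ and all large multipliers if $q=2$. Necessity is stated for an observation matrix of full column rank.

2. For all remaining plants in that setting, the constraint guarantees no moment beyond its own order. It can turn a sub-Gaussian state into one whose tail index is arbitrarily close to $q$ (Theorem 2 and Corollary 1). Raising the order of the constraint therefore does not remove the effect.

3. Under the same rank condition, and apart from borderline cases, we compute the index for $q=2$ (Theorem 4) and for $q>2$ when the local input range has codimension one (Theorem 5). In the latter case we have no formula for the optimal policy, yet its tail index is explicit and independent of the multiplier and of the control weights.

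Section 2 formulates the problem, and Section 3 derives optimality conditions. Section 4 proves the dichotomy, and Section 5 computes exact indices. Section 6 gives two examples, and Section 7 concludes.

***Notations:*** A prime denotes transposition, $\rho(\cdot)$ the spectral radius, and $(\cdot)^+$ the pseudoinverse. A matrix is Schur if $\rho<1$. We write $|x|$ for the Euclidean norm, $|x|_Q=(x'Qx)^{1/2}$ and $\langle x,z\rangle=x'Qz$. The same symbols denote the induced matrix norms. The letter $c$ denotes positive constants that may change from line to line.

## 2 Problem Formulation

For $k\in\mathbb Z$, consider the model of Jia and Ni (2023):
$$x_{k+1}=Ax_k+B^Lu^L_k+B^Ru^R_k+w_k,\qquad y^L_k=Cx_k+v_k,\qquad y_k^R=\eta_k\hat x^L_{k|k}.\tag{1}$$
Here $x_k\in\mathbb R^n$, and $\hat x^L_{k|k}$ is the local estimate. The sequences $w_k\sim\mathcal N(0,Q_w)$, $v_k\sim\mathcal N(0,Q_v)$ and $\eta_k\in\{0,1\}$ are i.i.d. and mutually independent, with $\mathbb P(\eta_k=0)=p$. Both controllers know $\eta_k$, and the downlink is perfect. Put $B=[B^L\ B^R]$, and let $\mathcal B^L,\mathcal B^R,\mathcal B$ be the ranges of $B^L,B^R,B$.

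The following assumption holds throughout.

**Assumption 1.** $(A,B^L)$ is stabilizable, $(A,C)$ is detectable, and $0<p<1$. The covariances $Q_w,Q_v$ and the weights $Q,R^L,R^R$ are positive definite.

Let $S$ be the time shift of $(w,v,\eta)$. A process is called *stationary* if $Y_k=Y_0\circ S^k$. The steady-state Kalman filter splits the state as $x_k=\bar x_k+\tilde x_k$, where the local prediction $\bar x_k$ satisfies
$$\bar x_{k+1}=A(\bar x_k+\xi_k)+B^Lu^L_k+B^Ru^R_k,\qquad \xi_k=W\iota_k,\qquad \hat x^L_{k|k}=\bar x_k+\xi_k .\tag{2}$$
The errors $\tilde x_k$ and the innovations $\iota_k=C\tilde x_k+v_k$ do not depend on the controls. The innovations are i.i.d. nondegenerate Gaussian vectors. The error $\tilde x_k\sim\mathcal N(0,\Sigma)$, $\Sigma>0$, is independent of the earlier innovations, and $W=\Sigma C'(C\Sigma C'+Q_v)^{-1}$.

Let $\tau_k=\max\{j\le k:\eta_j=1\}$ and
$$\mathcal F^L_k=\sigma(\eta_j,\iota_j:\ j\le k),\qquad \mathcal F^R_k=\sigma(\eta_j,\iota_j\mathbf 1_{\{j\le\tau_k\}}:\ j\le k),$$
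with conditional expectations $\mathbb E^L_k$ and $\mathbb E^R_k$. This lets a delivered packet carry the whole local history. Lemma 4 and Theorem 4 show that the optimal policy uses only the packets in (1).

The admissible set $\mathcal U_{ad}$ consists of the stationary square-integrable solutions $(\bar x,u^L,u^R)$ of (2) such that $\bar x_{k+1},u^L_k$ are $\mathcal F^L_k$-measurable and $u^R_k$ is $\mathcal F^R_k$-measurable. Write $u_k=(u^L_k,u^R_k)$ and $R=\mathrm{diag}(R^L,R^R)$, and fix a real number $q\ge2$.

**Problem (CLQ$_q$).** Solve
$$\min_{u\in\mathcal U_{ad}}J(u)=\mathbb E\big[|x_0|_Q^2+|u_0|_R^2\big]\qquad\text{s.t.}\qquad J_R(u)=\mathbb E|x_0-\mathbb Ex_0|_Q^q\le\epsilon .$$

**Definition 1.** The *tail index* of a random vector $Y$ is $\alpha(Y)=\sup\{s>0:\mathbb E|Y|^s<\infty\}$. The vector is *sub-Gaussian* if $\mathbb E\exp(t|Y|^2)<\infty$ for some $t>0$.

## 3 Lagrangian Duality and Optimality Conditions

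**Lemma 1.** *For each $\mu\ge0$, the function $J+\mu J_R$ (read as $J$ if $\mu=0$) has a unique minimizer $u^*(\mu)$ in $\mathcal U_{ad}$. It has mean zero and also minimizes $J+\mu\mathbb E|x_0|_Q^q$.*

*Proof.* Let $\mu>0$. The function $J+\mu\mathbb E|x_0|^q_Q$ is continuous, coercive and strictly convex on a closed affine subspace of $L^q\times L^2\times L^2$. This subspace is nonempty, since it contains any stabilizing local feedback. Hence there is a unique minimizer. By uniqueness, it changes sign with $(w,v)$, so its mean is zero. Subtracting the means from any policy preserves admissibility and $J_R$, and strictly lowers $J$ unless the means vanish. This proves the claim. For $\mu=0$, work in $L^2$. ∎

The policy $u^*(\mu)$ solves Problem (CLQ$_q$) with $\epsilon=J_R(u^*(\mu))$, and this level is nonincreasing in $\mu$. As in Jia and Ni (2023), we parameterize the constraint by $\mu$. From now on $x,\bar x,u$ refer to $u^*(\mu)$, with $\mu>0$ unless stated otherwise.

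**Definition 2.** A statement holds *for all effective $\mu$* if it holds for every $\mu>0$ when $q>2$, and for every sufficiently large $\mu$ when $q=2$. The threshold may depend on the plant and the weights.

We measure tails by the conditional value-at-risk (Rockafellar and Uryasev, 2000) of $|Y|_Q^q$. For $a\in(0,1]$, let $\mathcal W_a=\{\chi:0\le\chi\le1/a,\ \mathbb E\chi=1\}$ and
$$\|Y\|_a^q=\sup_{\chi\in\mathcal W_a}\mathbb E\big[\chi|Y|_Q^q\big]=\frac1a\int_0^aY^\downarrow(t)^q\,dt .$$
Here $Y^\downarrow$ is the decreasing rearrangement of $|Y|_Q$, and scalars are measured by their absolute value. We omit the time index of a stationary process. Put $G(a)=\sqrt{1+\log(1/a)}$. The two formulas give the following properties.

- **(P1)** $\|\cdot\|_a$ is a law-invariant norm on $L^q$, and conditional expectation does not increase it. It is nonincreasing in $a$, with $\|Y\|_{pa}\le p^{-1/q}\|Y\|_a$. If $Y$ is $\mathcal G$-measurable, the supremum may be restricted to $\mathcal G$-measurable $\chi$.
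- **(P2)** If $\eta_k$ is independent of $Y$, then $\|(1-\eta_k)Y\|_{pa}=\|Y\|_a$.
- **(P3)** We have $\mathbb P(|Y|_Q>\|Y\|_a)\le a$, and $\|Y\|_a^s\le a^{-1}\mathbb E|Y|_Q^s$ for $s\ge q$. Hence, for nonzero $Y\in L^q$,
$$\frac1{\alpha(Y)}=\limsup_{a\to0}\frac{\log\|Y\|_a}{\log(1/a)},$$
and $Y$ is sub-Gaussian if $\|Y\|_a=O(G(a))$. A nonzero centered Gaussian vector has $\|Y\|_a\asymp G(a)$.

In particular, $\|\bar x\|_a\le\|x\|_a$, and $\|x\|_a\ge\|\tilde x\|_a/2\to\infty$ as $a\to0$. No constant $c$ below depends on $a$.

Following Liang and Xu (2018), put $U_k=(\mathbb E^R_ku^L_k,u^R_k)$ and $\tilde u_k=u_k^L-\mathbb E^R_ku^L_k$, so that $\mathbb E|u_k|_R^2=\mathbb E|U_k|^2_R+\mathbb E|\tilde u_k|^2_{R^L}$. Let $b_k=Bu_k=\mathbb E^L_k[x_{k+1}-Ax_k]$. By optimality, $U_k$ and $\tilde u_k$ are the least-cost solutions of $BU_k=\mathbb E^R_kb_k$ and $B^L\tilde u_k=b_k-\mathbb E^R_kb_k$. Therefore
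$$R^Lu^L_k=(B^L)'\lambda_k,\qquad R^Ru^R_k=(B^R)'\mathbb E^R_k\lambda_k,\tag{3}$$
where
$$\lambda_k=(BR^{-1}B')^+\mathbb E^R_kb_k+\big(B^L(R^L)^{-1}(B^L)'\big)^+(b_k-\mathbb E^R_kb_k).$$
Thus $u_k\in L^q$, and $\|\lambda\|_a\le c\|x\|_a$ with $c$ independent of $\mu$.

**Definition 3.** A *variation* is a sequence $\delta_k\in L^q$, not necessarily stationary, such that $\delta_{k+1}$ is $\mathcal F^L_k$-measurable and $\delta_{k+1}-A\delta_k=B\,\delta u_k$. Here $\delta u_k^L\in L^q(\mathcal F^L_k)$ and $\delta u_k^R\in L^q(\mathcal F^R_k)$. The variation is *local* if $\delta_{k+1}-A\delta_k\in\mathcal B^L$ for all $k$. It is *common* if $\delta_{k+1}$ is $\mathcal F^R_k$-measurable for all $k$.

By (3), every variation satisfies
$$\mathbb E[u_k'R\,\delta u_k]=\mathbb E[\lambda_k'(\delta_{k+1}-A\delta_k)].\tag{4}$$
Let $\psi(x)=|x|_Q^{q-2}x$, and likewise for scalars. We use the standard inequalities
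$$\begin{gathered}|\psi(x)-\psi(z)|_Q\le c|x-z|_Q(|x|_Q+|z|_Q)^{q-2},\qquad q\langle\psi(x),x-z\rangle\ge|x|_Q^q-|z|_Q^q,\\ \langle\psi(x)-\psi(z),x-z\rangle\ge2^{2-q}|x-z|_Q^q .\end{gathered}\tag{5}$$

**Lemma 2.** *There is a stationary process $g_k=\psi(\bar x_k)+f_k$ such that*
$$\sum_k\mathbb E\langle g_k,\delta_k\rangle=0\tag{6}$$
*for every variation with $\sum_k\|\delta_k\|_{L^q}<\infty$. The process $h_k=|f_k|_Q^{1/(q-1)}$ lies in $L^q$. For each $\kappa>0$ and all effective $\mu$, we have $\|h\|_a\le\kappa\|x\|_a$ for all small $a$.*

*Proof.* Choose the inputs of $\delta$ by the least-cost rule, so that they are also summable in $L^q$. Then $\bar\delta_j=\sum_k\delta_k\circ S^{j-k}$ is a stationary variation. Differentiate $J+\mu\mathbb E|x_0|_Q^q$ along $\bar\delta$. By (4) and shift invariance, $\sum_k\mathbb E\langle g^0_k,\delta_k\rangle=0$, where
$$g_k^0=\psi(x_k)+\frac2{\mu q}\big(x_k+Q^{-1}(\lambda_{k-1}-A'\lambda_k)\big).\tag{7}$$
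So (6) holds with $g_k=\mathbb E^L_{k-1}g^0_k$.

Since $\tilde x_k$ is independent of $\mathcal F^L_{k-1}$, (5) gives $|\mathbb E^L_{k-1}\psi(x_k)-\psi(\bar x_k)|_Q\le c(1+|\bar x_k|_Q^{q-2})$. By Jensen's inequality,
$$\|h\|_a\le c\Big(1+\|x\|_a^{\frac{q-2}{q-1}}+\big(\|x\|_a/\mu\big)^{\frac1{q-1}}\Big),$$
with $c$ independent of $\mu$. The last claim follows because $\|x\|_a\to\infty$. ∎

To use (6) on rare events, we insert a weight $\chi$ and a discount $\beta$. Consider a matrix $\Phi$ with
$$|\Phi^j|_Q\le M\theta^j\quad(j\ge0),\qquad 0<\theta<1.\tag{8}$$
For $\frac{1+\theta}2\le\beta<1$ and a bounded random variable $\chi\ge0$, write
$$[Y]=\Big(\sum_{j\ge1}\beta^j\,\mathbb E\,\chi|Y_j|_Q^q\Big)^{1/q}.$$
If $Y$ is stationary and $\chi\in\mathcal W_a$, then $[Y]\le(1-\beta)^{-1/q}\|Y\|_a$.

**Lemma 3.** *Let $\Delta_j=0$ for $j\le0$, let $[\Delta]<\infty$, and let $\chi\Delta$ be a variation. Suppose that $\mathrm{im}(\Phi-A)\subseteq\mathcal B^L$, or that $\chi\Delta$ is common and $\mathrm{im}(\Phi-A)\subseteq\mathcal B$. Then*
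$$\Big|\sum_{j\ge1}\beta^j\,\mathbb E\,\chi\langle g_j,\Delta_j\rangle\Big|\le\frac{2M}{1-\theta}\,(1-\beta)\,\big([\bar x]+[h]\big)^{q-1}[\Delta].$$

*Proof.* Put $d_j=(1-\beta)\sum_{1\le i<j}\beta^i\Phi^{j-i}\Delta_i$ and $\delta_j=\chi(\beta^j\Delta_j+d_j)$. Then
$$\delta_{j+1}-A\delta_j=\beta^{j+1}\chi(\Delta_{j+1}-A\Delta_j)+(\Phi-A)\chi\big(d_j+(1-\beta)\beta^j\Delta_j\big).$$
So $\delta$ is a variation, and it is summable in $L^q$. By (6), the left side of the claim is at most
$$M(1-\beta)\sum_{1\le i<j}\beta^i\theta^{j-i}\,\mathbb E\,\chi\,(|\bar x_j|_Q+h_j)^{q-1}|\Delta_i|_Q .$$
The weights $\beta^i\theta^{j-i}$ sum to at most $2\beta^j/(1-\theta)$ over $i$, and to at most $\beta^i/(1-\theta)$ over $j$. Hölder's inequality finishes the proof. ∎

**Lemma 4.** *The optimal $u^R_k$ is a function of $k-\tau_k$ and the last received estimate $\hat x^L_{\tau_k|\tau_k}$. Hence $u^*(\mu)$ can be implemented in model (1).*

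*Proof.* Let $\mathcal G=\sigma(\eta_0,\hat x^L_{0|0};\ \iota_j,\eta_j,\ j\ge1)$, and set
$$\Delta_j=\eta_0\big(\bar x_j-\mathbb E[\bar x_j|\mathcal G]\big)\ \ (j\ge1),\qquad \delta u_j=\eta_0\big(u_j-\mathbb E[u_j|\mathcal G]\big)\ \ (j\ge0).$$
Conditioning on $\mathcal G$ only averages over the data up to time $0$, given $(\eta_0,\hat x^L_{0|0})$. For $j\ge0$ it therefore preserves $\mathcal F_j^L$-measurability and, on $\{\eta_0=1\}$, also $\mathcal F^R_j$-measurability. By (2), $\Delta$ is a variation with inputs $\delta u$.

Let $\Psi(z)=\mathbb E\psi(z+\tilde x_0)$. Since $\mathbb E[\Delta_j|\mathcal G]=0$, (5) gives
$$\mathbb E\langle\psi(x_j),\Delta_j\rangle=\mathbb E\big\langle\Psi(\bar x_j)-\Psi(\mathbb E[\bar x_j|\mathcal G]),\Delta_j\big\rangle\ge2^{2-q}\mathbb E|\Delta_j|_Q^q.$$
Similarly, $\mathbb E\langle x_j,\Delta_j\rangle\ge0$ and $\mathbb E[u_j'R\,\delta u_j]=\mathbb E|\delta u_j|_R^2$. Take $\chi=1$. By (4) and (7),
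$$2^{2-q}[\Delta]^q+\frac2{\mu q}\sum_{j\ge0}\beta^{j+1}\mathbb E|\delta u_j|^2_R\le\sum_{j\ge1}\beta^j\mathbb E\langle g_j,\Delta_j\rangle+\frac{2(1-\beta)}{\mu q}\sum_{j\ge1}\beta^j\mathbb E[\lambda_j'A\Delta_j].$$
By Lemma 3 with a Schur matrix $\Phi=A-B^LK$, and by Hölder's inequality, the right side is at most $c(1-\beta)^{1/q}[\Delta]$. Letting $\beta\to1$ gives $\Delta=0$ and $\delta u=0$.

On $\{\tau_k=0\}$, the control $u^R_k$ depends only on the data up to time $0$ and equals $\mathbb E[u^R_k|\mathcal G]$. It is thus a function of $\hat x^L_{0|0}$. Stationarity gives the claim. ∎

## 4 Tails of the Optimal Risk-Constrained State

### 4.1 Three estimates

The first estimate compares the optimal trajectory with the solution of a noiseless problem. The idea is borrowed from regularity theory for elliptic equations (Caffarelli and Peral, 1998).

**Lemma 5.** *Let $m$ be a stationary variation. Suppose that $m$ is local and $\mathcal D=\mathcal B^L$, or that $m$ is common and $\mathcal D=\mathcal B$. Let $\Phi$ satisfy (8) and $\mathrm{im}(\Phi-A)\subseteq\mathcal D$. Then*
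$$\|\bar x\|_a\le c\big(\|\bar x-m\|_a+\|h\|_a\big),$$
*where $c$ depends only on $q,M,\theta$.*

*Proof.* Let $\mathcal G=\mathcal F_0^L$ in the local case and $\mathcal G=\mathcal F^R_0$ in the common case. Define
$$V(z)=\min\Big\{\sum_{j\ge0}\beta^j|z_j|_Q^q:\ z_0=z,\ z_{j+1}-Az_j\in\mathcal D\Big\}.$$
The path $\Phi^jz$ shows that $|z|_Q^q\le V(z)\le M_1|z|_Q^q$, where $M_1=M^q/(1-\theta^q)$. The minimizing path is given by a metric projection in a uniformly convex space, so it is unique and continuous in $z$.

Let $(z_j)$ be the minimizing path from $m_0$, and put $\Delta_j=m_j-z_j$ for $j\ge1$. For a $\mathcal G$-measurable $\chi\in\mathcal W_a$, the sequence $\chi\Delta$ is a variation of the same type as $m$. Put $N_j=|\bar x_j-m_j|_Q+h_j$ and $H=[m]+[z]+[N]$. By (5), $|g_j-\psi(m_j)|_Q\le cN_j(|m_j|_Q+N_j)^{q-2}$. Then (5) and Lemma 3 give
$$[m]^q-[z]^q\le q\sum_{j\ge1}\beta^j\mathbb E\,\chi\langle\psi(m_j),\Delta_j\rangle\le c(1-\beta)H^q+c[N]H^{q-1}.$$
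By Young's inequality, for any $\kappa\in(0,1)$ and all $\beta$ close enough to $1$,
$$(1-\kappa)[m]^q\le(1+\kappa)[z]^q+c_\kappa[N]^q.$$
Almost every realization of $m$ is a feasible path. Hence
$$[m]^q\ge\beta\,\mathbb E\chi V(m_1),\qquad [z]^q=\mathbb E\chi\big(V(m_0)-|m_0|_Q^q\big)\le(1-M_1^{-1})\,\mathbb E\chi V(m_0).$$
Fix $\kappa$ and $\beta$ so that $\varrho=\frac{(1+\kappa)(1-M_1^{-1})}{(1-\kappa)\beta}<1$. Since $m_1$ is $\mathcal G$-measurable, the supremum over $\chi$ gives
$$\|V(m_1)^{1/q}\|_a^q\le\varrho\,\|V(m_0)^{1/q}\|_a^q+c\|N\|_a^q .$$
The two norms involving $V$ are finite and equal by stationarity. Thus $\|m\|_a\le c\|N\|_a$, which proves the claim. ∎

Let $e_k=\bar x_k-\mathbb E^R_{k-1}\bar x_k$ be the gap between the local and remote predictions. Since $\mathbb E^R_k\hat x^L_{k|k}=\eta_k\hat x^L_{k|k}+(1-\eta_k)\mathbb E^R_{k-1}\bar x_k$, equation (2) gives
$$e_{k+1}=(1-\eta_k)A(e_k+\xi_k)+B^L\tilde u_k .\tag{9}$$
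Clearly $\|e\|_a\le2\|x\|_a$. The next lemma is a converse.

**Lemma 6.** *Let $\Phi$ satisfy (8) and $\mathrm{im}(\Phi-A)\subseteq\mathcal B$. Then*
$$\|x\|_a\le c\big(\|e\|_a+\|\xi\|_a+\|\tilde x\|_a+\|h\|_a\big),$$
*where $c$ depends only on $q,M,\theta$.*

*Proof.* Let $\phi$ be the stationary solution of $\phi_{k+1}=\Phi(\phi_k+\eta_k(e_k+\xi_k))$. Then $\phi_{k+1}$ is $\mathcal F^R_k$-measurable and $\|\phi\|_a\le\frac M{1-\theta}(\|e\|_a+\|\xi\|_a)$. By (2) and (9), the process $m=\bar x-e-\phi$ satisfies
$$m_{k+1}-Am_k=BU_k-(\Phi-A)\big(\phi_k+\eta_k(e_k+\xi_k)\big).$$
It is a common variation, and Lemma 5 applies. ∎

Let $\Pi$ be the $Q$-orthogonal projection with kernel $\mathcal B^L$. Put $\bar y_k=(I-\Pi)\bar x_k$. This is the part of the prediction that the local controller sets directly. By (9),
$$\Pi e_{k+1}=(1-\eta_k)\Pi A\big(\Pi e_k+(I-\Pi)e_k+\xi_k\big),\qquad\|(I-\Pi)e\|_a\le2\|\bar y\|_a.\tag{10}$$

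**Lemma 7.** *Suppose that $p\,\rho(\Pi A)^q<1$ and that $\Phi=\Pi(A-B^RK)$ is Schur for some $K$. Let $T_1=I-\Pi$. Let $T_{j+1}=\Pi AT_j$ if $\eta_1=\dots=\eta_j=0$, and $T_{j+1}=\Phi T_j$ otherwise. Then $\Gamma=\sum_{j\ge2}(\mathbb E|T_j|_Q^q)^{1/q}$ is finite, and*
$$\|\bar y\|_a^{q-1}\le\|h\|_a^{q-1}+\Gamma\big(\|x\|_a+\|h\|_a\big)^{q-1}.$$

*Proof.* Conditioning on the number of initial losses gives $\mathbb E|T_{j+1}|_Q^q\le\sum_{i=0}^jp^i|\Phi^{j-i}(\Pi A)^i|_Q^q$. This decays geometrically, so $\Gamma<\infty$.

Let $\chi\in\mathcal W_a$ be $\mathcal F^L_0$-measurable. Put $\delta_j=\chi T_j\bar y_1$ for $j\ge1$, and $\delta_j=0$ otherwise. Modulo $\mathcal B^L$, the increment $\delta_{j+1}-A\delta_j$ equals $-B^RK\delta_j\mathbf 1_{\{\tau_j\ge1\}}$. The variable $\delta_j\mathbf 1_{\{\tau_j\ge1\}}$ is $\mathcal F^R_j$-measurable, so $\delta$ is a summable variation. Since $\langle\psi(\bar x_1),\bar y_1\rangle=|\bar x_1|_Q^{q-2}|\bar y_1|_Q^2\ge|\bar y_1|_Q^q$, equation (6) gives
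$$\mathbb E\chi|\bar y_1|_Q^q\le\mathbb E\chi h_1^{q-1}|\bar y_1|_Q+\sum_{j\ge2}\mathbb E\chi(|\bar x_j|_Q+h_j)^{q-1}|T_j|_Q|\bar y_1|_Q .$$
Apply Hölder's inequality, using that $T_j$ is independent of $\mathcal F^L_0$. Then divide by $(\mathbb E\chi|\bar y_1|_Q^q)^{1/q}$ and take the supremum over $\chi$. ∎

### 4.2 Light-tailed case

**Theorem 1.** *Suppose that*
$$\mathcal B^R\subseteq\mathcal B^L\qquad\text{or}\qquad A\mathcal B^L\subseteq\mathcal B^L.\tag{11}$$
*Then, for all positive definite weights and all effective $\mu$, the optimal state is sub-Gaussian.*

*Proof.* By Lemma 2 and (P3), it suffices to prove $\|x\|_a\le c(G(a)+\|h\|_a)$ with $c$ independent of $\mu$. Fix a Schur matrix $\Phi_0=A-B^LK_0$.

Let $\mathcal B^R\subseteq\mathcal B^L$. The stationary solution of $\phi_{k+1}=\Phi_0(\phi_k+\xi_k)$ is Gaussian, and $\bar x-\phi$ is a local variation. Lemma 5 gives the bound.

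Let $A\mathcal B^L\subseteq\mathcal B^L$. Then $\Pi\Phi_0=\Pi A=\Pi A\Pi$. Hence $(\Pi A)^j=\Pi\Phi_0^j$ for $j\ge1$, and $\Pi A$ is Schur. Lemma 7 applies with $K=0$ and $\Gamma=0$, so $\|\bar y\|_a\le\|h\|_a$. Iterating (10) gives $\|\Pi e\|_a\le cG(a)$. Lemma 6 with $\Phi_0$ now gives the bound. ∎

### 4.3 Heavy-tailed case

**Lemma 8.** *Let $r\in\mathbb R$ and $l\in\mathbb R^n$ with $l'AW\neq0$. Let $\zeta_k,\sigma_k$ be stationary centered scalars in $L^q(\mathcal F^L_{k-1})$ such that*
$$\zeta_{k+1}=(1-\eta_k)(r\zeta_k+\sigma_k+l'A\xi_k).\tag{12}$$
*Then $G(a)\le c\|\zeta\|_a$, where $c$ depends only on $p$, $q$ and the law of $l'A\xi_0$. If also $\|\sigma\|_a\le\kappa\|\zeta\|_a$ for small $a$, with $|r|-\kappa>1$, then*
$$\frac{\log(1/p)}{\log(|r|+\kappa)}\le\alpha(\zeta)\le\frac{\log(1/p)}{\log(|r|-\kappa)}.$$

*Proof.* By (P2), $\|\zeta\|_{pa}=\|r\zeta_k+\sigma_k+l'A\xi_k\|_a$. Conditioning on $\xi_k$ gives $\|\zeta\|_{pa}\ge\|l'A\xi\|_a$. With (P1) and (P3), this proves the first claim.

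Conditioning on $\mathcal F^L_{k-1}$ gives $\|\zeta\|_{pa}\ge(|r|-\kappa)\|\zeta\|_a$ for small $a$. So $\|\zeta\|_a$ grows at least like a positive power of $1/a$, and $G(a)=o(\|\zeta\|_a)$. The triangle inequality then gives $\|\zeta\|_{pa}\le(|r|+\kappa+o(1))\|\zeta\|_a$. Iterate both bounds and use (P3). ∎

**Assumption 2.** None of $\mathcal B^R$, $A\mathcal B^L$ and $\mathrm{im}(AW)$ is contained in $\mathcal B^L$.

If $\operatorname{rank}C=n$, then $\mathrm{im}(AW)=\mathrm{im}\,A\supseteq A\mathcal B^L$. In that case Assumption 2 is exactly the negation of (11).

**Lemma 9.** *Under Assumption 2, for every $r>1$ there are a projection $\Pi$ with kernel $\mathcal B^L$, a vector $l$ and a matrix $K$ such that:*

1. *on $\mathrm{im}\,\Pi$, the map $\Pi A$ has the simple eigenvalue $r$, and its other eigenvalues lie in the open unit disc;*
2. *$l'\Pi=l'$, $l'A\Pi=rl'$ and $l'AW\ne0$;*
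3. *$\Pi(A-B^RK)$ is Schur.*

*Proof.* Take coordinates $x=(x^1,x^2)$ with $\mathcal B^L=\{x^2=0\}$. By Assumption 2, the blocks $A_{21}$, $B^R_2$ and $(AW)_2$ are nonzero. The Hautus test shows that $(A_{22},A_{21})$ is stabilizable, because $(A,B^L)$ is. Since $A_{21}\ne0$, pole placement gives $P_0$ such that $A_{22}+A_{21}P_0$ has the spectrum described in 1. Its left eigenvector $l_0$ for $r$ satisfies $l_0'A_{21}\neq0$, again by stabilizability.

Choose $l_2$ close to $l_0$ with $l_2'B^R_2\ne0$ and $l_2'(AW)_2\ne0$. Put
$$P=P_0+\frac{A_{21}'l_2}{|A_{21}'l_2|^2}\,l_2'\,(rI-A_{22}-A_{21}P_0).$$
Then $l_2'(A_{22}+A_{21}P)=rl_2'$, and $P\to P_0$ as $l_2\to l_0$. So $A_{22}+A_{21}P$ also has the spectrum described in 1.

Set $\Pi x=(Px^2,x^2)$ and $l'x=l_2'x^2$. On $\mathrm{im}\,\Pi$, the map $\Pi A$ acts as $A_{22}+A_{21}P$, which gives 1 and 2. Since $l_2'B^R_2\neq0$, the pair $(A_{22}+A_{21}P,B^R_2)$ is stabilizable, which gives 3. ∎

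**Theorem 2.** *Let Assumption 2 hold, and let $q\le\alpha_1<\alpha_2<\infty$. There is $Q>0$ such that, for all $R^L,R^R>0$ and all effective $\mu$, the optimal state satisfies $\alpha_1<\alpha(x)<\alpha_2$.*

*Proof.* Fix $\alpha_0\in(\alpha_1,\alpha_2)$ and $r=p^{-1/\alpha_0}$. Then $r>1$ and $pr^q<1$. Take $\Pi,l,K$ from Lemma 9, and put $\Phi=\Pi(A-B^RK)$. For $0<t\le1$, define $Q$ by
$$|x|_Q^2=|(I-\Pi)x|^2+t^2|\Pi x|^2 .$$
Then $\Pi$ is $Q$-orthogonal. In this proof, $c$ is independent of $t$, $\mu$ and $R$. We write $\|\cdot\|_a^\circ$ for the tail norm built on the Euclidean norm. Thus $\|Y\|_a\le c\|Y\|_a^\circ$, and the two norms agree on $\mathcal B^L$-valued vectors.

The matrices $\Phi$ and $T_j$, $j\ge2$, map into $\mathrm{im}\,\Pi$, where $|\cdot|_Q=t|\cdot|$. Since $t|x|\le\sqrt2|x|_Q$, the matrix $\Phi$ satisfies (8) with $M,\theta$ independent of $t$. Since $T_j=T_j(I-\Pi)$, we also have $|T_j|_Q\le t|T_j|$ for $j\ge2$. Hence $\Gamma\le ct$.

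Put $\kappa=t^{1/(q-1)}$. By Lemma 2, for all effective $\mu$ and small $a$, we have $\|h\|_a\le\kappa\|x\|_a$. Lemmas 7 and 6 then give
$$\|\bar y\|_a\le c\kappa\|x\|_a,\qquad\|x\|_a\le c\big(\|e\|^\circ_a+G(a)+\kappa\|x\|_a\big).\tag{13}$$

Let $\zeta_k=l'e_k$. By (10), it satisfies (12) with $\sigma_k=l'A(I-\Pi)e_k$, so $G(a)\le c\|\zeta\|_a$. Split $\Pi e_k$ according to the spectrum of $\Pi A$ on $\mathrm{im}\,\Pi$. The component for the eigenvalue $r$ is $\zeta_k$ times a fixed vector. Iterating (10) bounds the stable component by $c(\|\bar y\|_a+G(a))$ in the norm $\|\cdot\|_a^\circ$. Therefore
$$\|e\|^\circ_a\le c\big(\|\zeta\|_a+\|\bar y\|_a\big).$$
With (13), this gives $\|x\|_a\le c\|\zeta\|_a+c\kappa\|x\|_a$. For small $t$ the last term is absorbed, and we obtain
$$\|x\|_a\le c\|\zeta\|_a,\qquad\|\sigma\|_a\le c\kappa\|\zeta\|_a .$$
Also $\|\zeta\|_a\le ct^{-1}\|x\|_a$, so $\alpha(x)=\alpha(\zeta)$. By Lemma 8, this index lies between the two numbers $\log(1/p)/\log(r\pm c\kappa)$. Both tend to $\alpha_0$ as $t\to0$, so any small enough $t$ works. ∎

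Together, the two cases answer the question of Section 1.

**Theorem 3.** *Let Assumption 1 hold, let $\operatorname{rank}C=n$, and fix $q\ge2$. The following statements are equivalent.*

1. *$\mathcal B^R\subseteq\mathcal B^L$ or $A\mathcal B^L\subseteq\mathcal B^L$.*
2. *For all positive definite weights and all effective $\mu$, the optimal state is sub-Gaussian.*
3. *There is $s>q$ such that, for all positive definite weights and all effective $\mu$, the optimal state has a finite moment of order $s$.*

*Proof.* **Sufficiency.** Theorem 1 shows that 1 implies 2, and 2 clearly implies 3.

**Necessity.** If 1 fails, then Assumption 2 holds. For any $s>q$, Theorem 2 with $\alpha_1=q$ and $\alpha_2=s$ gives weights for which the moment of order $s$ is infinite. So 3 fails. ∎

*Remark.* The proof has a simple interpretation. The constraint makes the local controller hold the heavily weighted part of the state near zero, and the rest then follows the zero dynamics $\Pi A$. An unstable mode of these dynamics is left to the remote controller, which removes it after the next delivery. Waiting for $j$ steps has probability $p^j$, so a moment of order $q$ tolerates any growth rate below $p^{-1/q}$. Both controllers are needed for this effect, since (11) holds when $B^R=0$ or $B^L=0$.

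## 5 Exact Tail Index

### 5.1 Variance case

Let $q=2$, $\mu\ge0$ and $Q_\mu=(1+\mu)Q$. The Riccati equations of Jia and Ni (2023) for the centered state are
$$Z=Q_\mu+A'ZA-K'\Upsilon K,\qquad X=Q_\mu+A'\Theta A-L'\Lambda^{-1}L,\qquad\Theta=(1-p)Z+pX,$$
where
$$\Upsilon=R+B'ZB,\quad K=\Upsilon^{-1}B'ZA,\quad \Lambda=R^L+(B^L)'\Theta B^L,\quad L=(B^L)'\Theta A.$$
Eliminating $X$ shows that $\Theta$ solves the standard Riccati equation for $(\sqrt pA,B^L)$ with weights $(1-p)Z+pQ_\mu$ and $R^L$. Hence the positive definite solutions exist and are unique. The matrix $A-BK$ is Schur, and $F_\mu=A-B^L\Lambda^{-1}L$ satisfies $p\,\rho(F_\mu)^2<1$.

The controllers in the next theorem are those of Jia and Ni. Part 2 uses the Gaussian-mixture computation familiar from filtering with packet losses.

**Theorem 4.** *Let $q=2$ and $\mu\ge0$. With $\hat x^R_{k|k}=\mathbb E^R_kx_k$, the optimal policy is*
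$$U_k=-K\hat x^R_{k|k},\qquad \tilde u_k=-\Lambda^{-1}L(\hat x^L_{k|k}-\hat x^R_{k|k}).$$

1. *If $\rho(F_\mu)<1$, the optimal state is sub-Gaussian.*
2. *If $\rho(F_\mu)>1$ and $\operatorname{rank}C=n$, then $\alpha(x)=\log(1/p)/\log\rho(F_\mu)$.*
3. *For any $Q$ and $R^L$, we have $\rho(F_0)<1$ whenever $(R^R)^{-1}$ is small enough.*

*Proof.* Put $\varepsilon_k=\hat x^L_{k|k}-\hat x^R_{k|k}=(1-\eta_k)(e_k+\xi_k)$. For any admissible policy, $\mathbb E[|\hat x^R_{k|k}|_Z^2+|\varepsilon_k|_X^2]$ is constant in $k$. Completing squares in its increment gives
$$J+\mu\mathbb E|x_0|_Q^2=\text{const}+\mathbb E|U_0+K\hat x^R_{0|0}|^2_\Upsilon+\mathbb E|\tilde u_0+\Lambda^{-1}L\varepsilon_0|_\Lambda^2 .$$
The stated policy annuls both squares. Under it,
$$e_{k+1}=(1-\eta_k)F_\mu(e_k+\xi_k),\qquad \bar x_{k+1}-e_{k+1}=(A-BK)\big(\bar x_k-e_k+\eta_k(e_k+\xi_k)\big).$$
These equations have a stationary square-integrable solution, so the policy is admissible and optimal. They also give $\|e\|_a/2\le\|x\|_a\le c(\|e\|_a+G(a))$.

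The event $\{k-\tau_k=j\}$ has probability $(1-p)p^j$. Given this event, $e_{k+1}$ is centered Gaussian with covariance $\sum_{i=1}^jF_\mu^i\,\mathrm{Cov}(\xi_0)(F_\mu^i)'$. These covariances are bounded if $\rho(F_\mu)<1$, which proves 1. If $\operatorname{rank}C=n$, then $\mathrm{Cov}(\xi_0)>0$, and
$$\mathbb E|e_0|^s\asymp\sum_{j\ge1}p^j\Big(\sum_{i=1}^j|F_\mu^i|^2\Big)^{s/2}.$$
The root test proves 2.

For 3, let $\mu=0$, and let $Z^L$ be the Riccati solution for $(A,B^L)$ with weights $Q,R^L$. Then $Q\le Z\le Z^L$. The matrix $Z^L$ also solves the Riccati equation for $(\sqrt pA,B^L)$ with state weight $(1-p)Z^L+pQ$, so $\Theta\le Z^L$ by monotonicity. Since $X\ge Q+F_0'\Theta F_0$,
$$p(\Theta-F_0'\Theta F_0)\ge pQ-(1-p)(Z^L-Z).$$
As $(R^R)^{-1}\to0$, every limit point of $Z=Q+A'(Z^{-1}+BR^{-1}B')^{-1}A$ solves the equation of $Z^L$. Thus $Z\to Z^L$. The right side above becomes positive definite, and $F_0$ is then Schur. ∎

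The unconstrained optimum $u^*(0)$ does not depend on $q$, and Theorem 2 holds for every $R$. This gives the following.

**Corollary 1.** *Under Assumption 2, for every $q\ge2$ and $q\le\alpha_1<\alpha_2<\infty$, there are positive definite weights with two properties. The unconstrained optimal state is sub-Gaussian, and the constrained optimal state has its tail index in $(\alpha_1,\alpha_2)$ for all effective $\mu$.*

### 5.2 Higher-order case

Let $\dim\mathcal B^L=n-1$, and let Assumption 2 hold. This covers all planar plants that satisfy Assumption 2. For an arbitrary $Q>0$, choose $Q$-orthonormal coordinates in which $\mathcal B^L=\{x:l'x=0\}$, where $l$ is the last coordinate vector. Write the last row of $A$ as $(A_{21},A_{22})$, with $A_{22}$ scalar. Let $r_q$ be the smallest nonnegative root of
$$\big(|A_{22}|-r\big)\big(1-p|A_{22}|\,r^{q-1}\big)=p|A_{21}|^2r^{q-1}.\tag{14}$$
The left side decreases until it first vanishes, while the right side increases from zero. Hence $r_q\le|A_{22}|$ and $p|A_{22}|r_q^{q-1}<1$, so $pr_q^q<1$. Evaluating (14) at $r=1$ shows that
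$$r_q>1\iff\big(|A_{22}|-1\big)\big(1-p|A_{22}|\big)>p|A_{21}|^2 .\tag{15}$$
This condition does not involve $q$.

**Theorem 5.** *Let $q>2$, let $\dim\mathcal B^L=n-1$, and let Assumption 2 hold. For all positive definite weights and every $\mu>0$, the optimal state is sub-Gaussian if $r_q<1$. If $r_q>1$, then*
$$\alpha(x)=\frac{\log(1/p)}{\log r_q}.$$

*Proof.* Put $r=r_q\operatorname{sgn}A_{22}$ and $\mathbf v=(l-p\psi(r)A'l)/(1-p\psi(r)A_{22})$. By (14),
$$l'\mathbf v=1,\qquad l'A\mathbf v=r,\qquad\psi(\mathbf v)=c_0\big(l-p\psi(r)A'l\big)\quad\text{with }c_0>0.\tag{16}$$
The main task is to show that large states align with $\mathbf v$:
$$s_k=\bar x_k-(l'\bar x_k)\mathbf v\quad\text{satisfies}\quad\|s\|_a=o(\|x\|_a)\ \text{ as }a\to0.\tag{17}$$

*Step 1: two comparison paths.* Let $\mathbf 1_j=\prod_{1\le i<j}(1-\eta_i)$. Let $d_j=(1-\eta_j)l'B^Ru^R_j$ be the remote action at a loss. For $j\ge1$ we have $\mathbf 1_{j+1}d_j=\mathbf 1_{j+1}d_j^0$, with $d_j^0\in L^q(\mathcal F^R_0)$. We treat two cases in parallel.

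- **(R)** The weight $\chi\in\mathcal W_a$ is $\mathcal F_0^R$-measurable, and $z^*=l'\bar x_1-m$. Here $m$ is the best $\mathcal F_0^R$-measurable approximation of $l'\bar x_1$ in $L^q$, so $\mathbb E^R_0\psi(z^*)=0$.
- **(L)** The weight $\chi\in\mathcal W_a$ is $\mathcal F_0^L$-measurable, and $z^*=l'\bar x_1$.

In both cases, convexity gives $\mathbb E\chi|z^*|^q\le\mathbb E\chi|l'\bar x_1|^q$. For $j\ge1$, put
$$x_j^*=\mathbf 1_jr^{j-1}z^*\mathbf v,\qquad D_j=\bar x_j-x_j^* .$$
Since $p|r|^q<1$, we have $[x^*]\le c\|x\|_a$. Here and below, $c$ is independent of $\beta$ and $\chi$.

Fix a Schur matrix $\Phi=A-B^LK_0$. Let $\phi_1=0$ and $\phi_{j+1}=\Phi\phi_j+A\xi_j$, with the extra term $\mathbf 1_{j+1}d_jl$ on the right in case (L). Put $\Delta=D-\phi$. In case (R),
$$l'\Delta_1=m,\qquad l'(\Delta_{j+1}-A\Delta_j)=l'B^Ru_j^R+\eta_j\mathbf 1_jr^jz^*\quad(j\ge1).$$
In case (L), $l'\Delta_1=0$, and $\mathbf 1_{j+1}d_j$ is subtracted from the second expression, which then vanishes unless $\tau_j\ge1$. In both cases, $\chi\,l'(\Delta_{j+1}-A\Delta_j)$ is $\mathcal F^R_j$-measurable for all $j\ge0$. Since $l'B^R\ne0$, the sequence $\chi\Delta$ is a variation.

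Let $N=[\phi]+[h]$ in case (R) and $N=[\phi]+[h]+[d]$ in case (L). Put $H=[D]+[x^*]+N$. We have $\langle\psi(\bar x_j),D_j\rangle=\langle g_j,\Delta_j\rangle+\langle g_j,\phi_j\rangle-\langle f_j,D_j\rangle$. Lemma 3 and Hölder's inequality therefore give
$$\Big|\sum_{j\ge1}\beta^j\mathbb E\chi\langle\psi(\bar x_j),D_j\rangle\Big|\le c(1-\beta)H^q+cNH^{q-1}.\tag{18}$$

*Step 2: the same bound for $x^*$.* Put $\gamma_j=c_0\mathbf 1_j\psi(r^{j-1}z^*)$. By (16),
$$\psi(x^*_j)=\gamma_j\big(l-p\psi(r)A'l\big),\qquad \gamma_{j+1}=(1-\eta_j)\psi(r)\gamma_j.$$
On $\{\mathbf 1_{j+1}=1\}$ we have $l'D_{j+1}=l'AD_j+l'A\xi_j+d_j$. Since $\eta_j$, $\xi_j$ and $\mathcal F^L_{j-1}$ are independent,
$$\mathbb E\chi\langle\psi(x_j^*),D_j\rangle=\mathbb E\chi\big(\gamma_jl'D_j-\gamma_{j+1}l'D_{j+1}+\gamma_{j+1}d_j\big).$$
The term $\mathbb E\chi\gamma_1l'D_1$ vanishes in both cases. In case (R), every term $\mathbb E\chi\gamma_{j+1}d_j$ also vanishes, because $\mathbb E^R_0\psi(z^*)=0$. Summation by parts shows that (18) holds with $\psi(x^*_j)$ in place of $\psi(\bar x_j)$.

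Subtracting the two sums and using (5), we get $[D]^q\le c(1-\beta)H^q+cNH^{q-1}$. For $\beta$ near $1$, Young's inequality gives
$$[D]\le c(1-\beta)^{1/q}\|x\|_a+c_\beta N.\tag{19}$$

*Step 3: proof of (17).* The weight $\chi$ is independent of $\xi_j$ for $j\ge1$. In case (R), Lemma 2 therefore gives $N\le c_\beta(1+\|h\|_a)=o(\|x\|_a)$. Also
$$(1-\eta_1)d_1^0=d_1=(1-\eta_1)(l'D_2-l'AD_1-l'A\xi_1),$$
so $p\,\mathbb E\chi|d^0_1|^q\le c(1+[D])^q$. Apply (19) and take the supremum over $\chi$. Then let $a\to0$, and finally $\beta\to1$. This gives $\|d\|_a\le\|d_1^0\|_a=o(\|x\|_a)$.

It follows that $N\le c_\beta(1+\|h\|_a+\|d\|_a)=o(\|x\|_a)$ in case (L) as well. There $D_1=s_1$ is $\mathcal F^L_0$-measurable, and the same limits in (19) prove (17).

*Step 4: the tail.* Put $\zeta_k=l'e_k$, so that $e_k=\zeta_k\mathbf v+s_k-\mathbb E^R_{k-1}s_k$. By (9) and (16), $\zeta$ satisfies (12) with $\sigma_k=l'A(s_k-\mathbb E^R_{k-1}s_k)$. Lemmas 2, 6 and 8, together with (17), give $\|x\|_a\asymp\|\zeta\|_a$ for small $a$. Hence $\|\sigma\|_a=o(\|\zeta\|_a)$.

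If $r_q>1$, apply Lemma 8 and let $\kappa\to0$. If $r_q<1$, then (12) gives $\|\zeta\|_a\le(r_q+o(1))\|\zeta\|_a+cG(a)$. Thus $\|x\|_a=O(G(a))$, and the state is sub-Gaussian. ∎

## 6 Numerical Examples

Both examples use $p=0.1$ and
$$A=\begin{bmatrix}-3&-9\\1&3\end{bmatrix},\quad B^L=\begin{bmatrix}1\\0\end{bmatrix},\quad B^R=\begin{bmatrix}0\\1\end{bmatrix},\quad C=Q=R=Q_w=Q_v=I .$$
Since $A^2=0$, the uncontrolled plant is stable and its state is Gaussian. Assumption 2 holds. In contrast, the examples of Jia and Ni (2023) have an invertible $B^L$ and so satisfy (11).

**Example 1.** Let $q=2$. With $\mathbf c=(1,3)'$, we have $A=(-3,1)'\mathbf c'$. Substitution in the Riccati equations gives
$$\frac Z{1+\mu}=I+\frac{10}{2+\mu}\mathbf c\mathbf c',\qquad\frac X{1+\mu}=I+(10-3\rho)\mathbf c\mathbf c',$$
where $\rho=\rho(F_\mu)$ is the smaller root of
$$\frac3\rho+\frac{3\rho}{10}=2+\frac1{1+\mu}+\frac9{2+\mu}.$$
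This root increases with $\mu$ and equals $1$ at $\mu=(61+\sqrt{8089})/26\approx5.81$. Theorem 4 gives the following values.

| $\mu$ | 0 | 5 | 10 | 50 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho(F_\mu)$ | 0.407 | 0.947 | 1.211 | 1.823 | 2.004 | 2.279 |
| $\alpha(x)$ | $\infty$ | $\infty$ | 12.04 | 3.84 | 3.31 | 2.79 |

The state is sub-Gaussian below the threshold. Above it, every further tightening of the variance constraint makes the tail heavier. At $\mu=50$ the fourth moment is already infinite.

**Example 2.** Let $q>2$. Here $A_{21}=1$ and $A_{22}=3$, so (15) holds. Equation (14) reads $(3-r)(1-0.3r^{q-1})=0.1r^{q-1}$. Theorem 5 gives the following values for every $\mu>0$.

| $q$ | 3 | 4 | 6 |
|---|---|---|---|
| $r_q$ | 1.637 | 1.402 | 1.229 |
| $\alpha(x)$ | 4.67 | 6.81 | 11.16 |

At $\mu=0$ all moments are finite. A fourth-moment constraint with any positive multiplier, however small, makes the seventh moment infinite.

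## 7 Conclusion

We have determined when a moment constraint gives light tails in steady-state remote-local LQ control. The plant is assumed locally stabilizable with an observation matrix of full column rank, and the multiplier is positive for $q>2$ and large for $q=2$. The optimal state is then sub-Gaussian for all positive definite weights exactly when $\mathcal B^R\subseteq\mathcal B^L$ or $A\mathcal B^L\subseteq\mathcal B^L$. Otherwise the constraint itself can create a tail index arbitrarily close to its own order.

These results are asymptotic and do not locate the amplitude at which the heavy tail begins. The borderline cases $\rho(F_\mu)=1$ and $r_q=1$ are not treated, nor is the exact index for $q>2$ in higher codimension.
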